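# On the Minimal Acyclic Digraph Models Containing a Chain Graph Model, and on Local Markov Equivalence

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Andersson, Madigan & Perlman (1997) proved that a chain graph is Markov equivalent to an acyclic digraph (ADG) exactly when the closure graphs of its chain components are chordal. We strengthen this result in two directions. First, for an arbitrary chain graph, the minimal ADG models containing its model correspond bijectively to the choices of a minimal triangulation of each closure graph. This gives exact formulas for the fewest edges, parents and parameters that a containing ADG model can have. Second, we treat the local and pairwise Markov properties, for which the known equivalence criteria fail without positivity. Two chain graphs have the same local model if and only if they have the same skeleton, the same minimal complexes, and the same "rooted" sets of at most five vertices. The number five cannot be lowered. We also determine when a local or pairwise model is an ADG model.

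*Key words:* acyclic digraph, chain graph, local Markov property, Markov equivalence, minimal triangulation, pairwise Markov property

## 1. Introduction

The chain graph models of Lauritzen & Wermuth (1989) and Frydenberg (1990) include those given by undirected graphs (UDGs) and by acyclic digraphs (ADGs). Since ADG models are the easiest to fit, it is useful to know when a chain graph can be replaced by an ADG. Andersson *et al.* (1997, prop. 4.2) showed that an exact replacement exists if and only if a certain undirected graph attached to each chain component, its closure graph, is chordal. They also showed, with no positivity assumption, that the skeleton and the minimal complexes determine the Markov equivalence class (their th. 3.1).

The first result gives no information when some closure graph is not chordal. Moreover, both results concern the global Markov property, and both are false for the local and pairwise properties. For the second result this is pointed out in their remark 3.4. For the first, let $G_0$ have the edges $\beta\to\gamma$, $\gamma\to\alpha$, $\gamma\to\alpha'$ and $\alpha-\alpha'$. Its closure graphs are chordal. If $X_\gamma$ is constant and $X_\beta=X_\alpha=X_{\alpha'}$ is a fair bit, then the local property of $G_0$ holds and the global property fails.

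We are thus led to three questions.

1. Given an arbitrary chain graph, which are the minimal ADG models that contain its model?
2. When do two chain graphs have the same local Markov model?
3. When is the local, or the pairwise, model of a chain graph an ADG model?

Later work on equivalence has mainly enlarged the class of graphs while keeping the global property. Ali *et al.* (2009) and Meek & Sadeghi (2026) characterize equivalence for ancestral and for separable graphs. Sadeghi (2011) and Sonntag & Peña (2015) decide when a graph of one type is equivalent to some graph of another. Peña (2011) describes inclusion between two given chain graph models by sequences of graphical operations.

The work closest to question 1 is that of Kashimura & Takemura (2015), who triangulate the closure graphs in order to construct standard imsets. We use their construction. What must be added is that it accounts for every containing ADG model, including those whose arrows run against the arrows of the chain graph. For UDGs this is classical (Koller & Friedman, 2009, sect. 4.5). The minimal containing models are the "inclusion-optimal" models sought by the greedy search of Chickering & Meek (2002).

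The work closest to questions 2 and 3 is that of Matúš (1992), who found the UDGs for which the three Markov properties agree. Results for larger classes of graphs, such as that of Lauritzen & Sadeghi (2018), assume the intersection axiom, which we do not.

The three questions are answered in theorems 4.1, 3.2 and 4.2, respectively. Theorem 4.1 is our main result, and the criterion of Andersson *et al.* is the case in which no edge has to be added. Theorem 3.2 rests on a complete separation criterion for the local property (theorem 3.1). We do not characterize the pairs of chain graphs that have the same pairwise model.

## 2. Definitions and notation

All graphs are finite and simple, and an edge is either a *line* $\alpha-\beta$ or an *arrow* $\alpha\to\beta$. We identify a line with the set of its two ends. A *path* traverses lines in either direction and arrows forwards. It is *directed* if it contains an arrow. A *chain graph* $G$ on the vertex set $V$ has no directed cycle. Its *chain components* are the connected components that remain when the arrows are deleted.

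Write $\alpha\le\beta$ if $\alpha=\beta$ or there is a path from $\alpha$ to $\beta$. Write $\alpha<\beta$, and say that $\alpha$ *precedes* $\beta$, if there is a directed path. These relations depend only on the chain components of $\alpha$ and $\beta$, so we also apply them to lines. The *future* of $\alpha$ is $\phi(\alpha)=\{\beta:\alpha<\beta\}$, and a component is *terminal* if its future is empty. Put $\mathrm{an}(A)=\{\beta:\beta\le\alpha\text{ for some }\alpha\in A\}$, and call $A$ *anterior* if $\mathrm{an}(A)=A$. Subscripts indicate the graph when necessary.

*Neighbours* are joined by a line, and *adjacent* vertices or sets are joined by some edge. The *boundary* $\mathrm{bd}(A)$ consists of the parents and neighbours of vertices of $A$ that lie outside $A$, and $\mathrm{cl}(A)=A\cup\mathrm{bd}(A)$. We set
$$\mathrm{nd}(\alpha)=V\setminus\phi(\alpha),\qquad I(\alpha)=\mathrm{nd}(\alpha)\setminus\mathrm{cl}(\alpha).$$
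The set $\mathrm{nd}(\alpha)$ is anterior. The *skeleton* is obtained by turning all arrows into lines. A *minimal complex* is an induced subgraph $\alpha\to\gamma_1-\cdots-\gamma_k\leftarrow\beta$ with $k\ge1$.

The *closure graph* $\Gamma_\tau$ of a component $\tau$ (Studený *et al.*, 2009) is the skeleton of $G_{\mathrm{cl}(\tau)}$ with the parent set $\mathrm{pa}(\tau)$ made complete. For anterior $W$, the *moral graph* of $G_W$ is
$$(G_W)^m=\bigcup_{\tau\subseteq W}\Gamma_\tau. \tag{2.1}$$
Given disjoint $A,B,C\subseteq V$, let $W=\mathrm{an}(A\cup B\cup C)$. Let $A^*$ and $B^*$ be the unions of the connected components of $(G_W)^m-C$ that meet $A$ and $B$, respectively. Then $C$ *separates* $A$ and $B$ in $G$ if $A^*\cap B^*=\emptyset$.

We consider distributions on arbitrary products of standard Borel spaces indexed by $V$. Conditional independence is symmetric and obeys the rule
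$$A\perp B\cup B'\mid C\iff A\perp B\mid C\ \text{ and }\ A\perp B'\mid B\cup C. \tag{2.2}$$
The three models of $G$ are defined as follows.

- The *global model* $M_g(G)$ requires $A\perp B\mid C$ whenever $C$ separates $A$ and $B$.
- The *local model* $M_l(G)$ requires $\alpha\perp I(\alpha)\mid\mathrm{bd}(\alpha)$ for all $\alpha$.
- The *pairwise model* $M_p(G)$ requires $\alpha\perp\beta\mid\mathrm{nd}(\alpha)\setminus\{\alpha,\beta\}$ for all $\alpha$ and all $\beta\in I(\alpha)$.

An *ADG model* is the global model of an ADG. We use four published facts.

**(F1)** Every chain graph has a strictly positive discrete distribution whose conditional independences are exactly its separations (Studený & Bouckaert, 1998). Hence $M_g(G)\subseteq M_g(H)$ if and only if every separation of $H$ is a separation of $G$.

**(F2)** $M_g(G)\subseteq M_l(G)\subseteq M_p(G)$, and the three models have the same strictly positive discrete members (Frydenberg, 1990). For an ADG with a given topological order, the global property holds if and only if each vertex is independent of its other predecessors given its parents (Lauritzen *et al.*, 1990).

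**(F3)** $M_g(G)=M_g(H)$ if and only if $G$ and $H$ have the same skeleton and minimal complexes (Frydenberg, 1990; Andersson *et al.*, 1997, th. 3.1).

**(F4)** Suppose that every $\Gamma_\tau$ is chordal. Then each $\mathrm{cl}(\tau)$ can be ordered, with $\mathrm{pa}(\tau)$ first, so that the earlier $\Gamma_\tau$-neighbours of each vertex form a complete set. Orienting the lines of $G$ by these orders gives an ADG with global model $M_g(G)$ (Andersson *et al.*, 1997, proof of prop. 4.2).

## 3. The local and pairwise Markov properties

We first determine all conditional independences that follow from the local property.

**Definition 3.1**
Let $A,B,C,W,A^*,B^*$ be as in section 2. A line $e\subseteq W$ of $G$ is *tied to* $A$ if $e\subseteq A^*$ or some vertex of $A^*$ precedes $e$. Lines tied to $B$ are defined likewise. The set $C$ *locally separates* $A$ and $B$ if it separates them and at least one of $A$, $B$ has no line tied to it.

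**Theorem 3.1**
*The relation $A\perp B\mid C$ holds throughout $M_l(G)$ if and only if $C$ locally separates $A$ and $B$. Moreover, a single discrete member of $M_l(G)$ satisfies these relations and no others.*

*Proof.* See the Appendix.

In particular, $M_l(G)\subseteq M_l(H)$ can be decided in polynomial time, by testing the $|V|$ local statements of $H$ in $G$. Equality has a more explicit description.

**Definition 3.2**
A *source* of $S\subseteq V$ is a vertex $\alpha\in S$ with $\mathrm{bd}(\alpha)\cap S=\emptyset$. The set $S$ is *rooted* if every source of $S$ precedes, in $G$, all other vertices of $S$.

A rooted set therefore has at most one source, and a set with no source is rooted. Let $P_S$ be the distribution under which the variables in $S$ all equal one fair bit and the other variables are constant. Such distributions are the usual counter-examples in this subject; see Andersson *et al.* (1997, remark 3.4). The relation $A\perp B\mid C$ fails under $P_S$ exactly when $S$ meets $A$ and $B$ and misses $C$. Consequently
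$$P_S\in M_l(G)\iff S\text{ is rooted in }G. \tag{3.1}$$

**Theorem 3.2**
*For chain graphs $G$ and $H$ on $V$, the following are equivalent:*

(i) $M_l(G)=M_l(H)$;

(ii) *$G$ and $H$ have the same skeleton, the same minimal complexes, and the same rooted sets of at most five vertices.*

*Proof.* If (i) holds, then (F1) and (F2) show that $G$ and $H$ have the same separations. Now (ii) follows from (F3) and (3.1). The converse is proved in the Appendix.

*Remark 3.1.* The number five is sharp. Let $G$ and $H$ both have the lines $\alpha-\alpha'$ and $\beta-\beta'$. Add $\alpha\to\gamma\leftarrow\alpha'$ to $G$, and $\alpha\leftarrow\gamma\to\alpha'$ to $H$. Neither graph has a minimal complex. All subsets of $\{\alpha,\alpha',\gamma\}$ and of $\{\beta,\beta'\}$ are rooted in both graphs. A set meeting both parts is rooted exactly when it has no source. The graphs therefore disagree only on the full five-element set, which is rooted in $G$ but not in $H$.

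We next compare the three properties on a single graph.

**Definition 3.3**
A *partner* of a line $e$ is a set $Z$, disjoint from and not adjacent to $e$, that is either a single vertex preceding $e$, or a line with neither $Z<e$ nor $e<Z$. A line is *loose* if it has a partner.

**Proposition 3.1**
*$M_l(G)=M_g(G)$ if and only if $G$ has no loose line.*

Write $I^-(\alpha)=\{\beta\in I(\alpha):\beta<\alpha\}$ and $I^0(\alpha)=I(\alpha)\setminus I^-(\alpha)$.

**Proposition 3.2**
*$M_p(G)=M_g(G)$ if and only if the following four conditions hold:*

(a) *$G$ has no loose line;*

(b) *the futures $\phi(\alpha)$, $\alpha\in V$, are totally ordered by inclusion;*

(c) *each set $I^0(\alpha)$ is totally ordered by $<$;*

(d) *if $\beta\in I^-(\alpha)$, then $\beta$ precedes no vertex of $I^0(\alpha)$, and $\beta$ is adjacent in $(G_{\mathrm{nd}(\alpha)})^m$ to no vertex of $I(\alpha)$.*

Both propositions are proved in the Appendix. For UDGs they reduce to the criteria of Matúš (1992).

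*Remark 3.2.* Every global equivalence class has a largest member (Frydenberg, 1990), but a local class need not. Take a line $\beta-\beta'$ together with either $\alpha\to\alpha'$ or $\alpha\leftarrow\alpha'$. By (F3) and proposition 3.1, the two graphs have the same local model, and replacing the arrow by a line changes it.

*Remark 3.3.* The ADG $1\to2\to3\to4$ violates (d). So the pairwise property can be strictly weaker than the global one even for ADGs. This is known (Lauritzen, 1996), although an aside following def. 3.1 of Andersson *et al.* (1997) says otherwise.

## 4. The ADG models associated with a chain graph

Call an ADG $D$ on $V$ a *cover* of $G$ if $M_g(G)\subseteq M_g(D)$. Nothing is assumed about the directions of the arrows of $D$.

A *triangulation* of $G$ is a family $T=(T_\tau)$ in which each $T_\tau$ is a chordal graph on $\mathrm{cl}(\tau)$ containing $\Gamma_\tau$. It is *minimal* if each $T_\tau$ is minimal under inclusion. An edge of $T_\tau$ that is not in $\Gamma_\tau$ has an end in $\tau$, because $\mathrm{pa}(\tau)$ is already complete. Following Kashimura & Takemura (2015), form $G^T$ by adding every such edge to $G$, as a line if both ends are in $\tau$ and as an arrow into $\tau$ otherwise.

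The chain graph $G^T$ has the same components, the same sets $\mathrm{pa}(\tau)$ and the same anterior sets as $G$. Its closure graphs are the $T_\tau$. Let $D^T$ be an ADG obtained from $G^T$ as in (F4), so that $M_g(D^T)=M_g(G^T)$.

**Lemma 4.1**
*Each $D^T$ is a cover of $G$. Furthermore, $M_g(D^T)\subseteq M_g(D^{T'})$ if and only if $T_\tau\subseteq T'_\tau$ for all $\tau$.*

*Proof.* By (2.1), enlarging the closure graphs while keeping the anterior sets can only remove separations. This gives the first assertion and the "if" part of the second. Conversely, two vertices of a chain graph are non-adjacent exactly when some set separates them. By (F1), the inclusion of models therefore implies that the skeleton of $G^T$ is contained in that of $G^{T'}$. Hence $T_\tau\subseteq T'_\tau$ for all $\tau$.

**Theorem 4.1**
*Let $G$ be a chain graph and $D$ an ADG on $V$. The following are equivalent:*

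(i) *$D$ is a cover of $G$;*

(ii) *$M_g(D^T)\subseteq M_g(D)$ for some minimal triangulation $T$ of $G$.*

*Moreover, $T\mapsto M_g(D^T)$ is a bijection from the minimal triangulations of $G$ onto the minimal ADG models containing $M_g(G)$.*

*Proof.* (ii) ⇒ (i) follows from lemma 4.1.

(i) ⇒ (ii): Fix a topological order of $D$. The words "earlier" and "later" refer to this order. Let $T_\tau$ be the elimination graph of $\Gamma_\tau$ (Rose *et al.*, 1976). That is, two vertices are joined in $T_\tau$ if $\Gamma_\tau$ has a path between them whose interior vertices are all later than both. Clearly $\Gamma_\tau\subseteq T_\tau$.

Two earlier $T_\tau$-neighbours of a vertex $\alpha$ are connected in $\Gamma_\tau$ through $\alpha$ and vertices later than $\alpha$, so they are joined in $T_\tau$. Applying this to the last vertex of a cycle shows that $T_\tau$ is chordal. Thus $T$ is a triangulation of $G$.

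Fix $\alpha\in V$. Let $R$ be the set of earlier vertices, let $C=\mathrm{pa}_D(\alpha)$, and let $W=\mathrm{an}_G(R\cup\{\alpha\})$. By (i), (F1) and (F2), $C$ separates $\alpha$ from $R\setminus C$ in $G$. We claim that it also does so in $G^T$.

Otherwise $(G^T_W)^m$ has a path from $\alpha$ to $R\setminus C$ that avoids $C$. Stop this path at its first vertex $\beta$ in $R$. Every edge of the stopped path has an end that is $\alpha$ or is later than $\alpha$. By (2.1), the edge belongs to $T_\tau$ for some $\tau\subseteq W$. It can therefore be replaced by a path in $\Gamma_\tau$ whose interior vertices are later than $\alpha$. These replacements give a walk from $\alpha$ to $\beta$ in $(G_W)^m$ that avoids $C$. This contradiction proves the claim.

By the claim and (F2), $M_g(D^T)=M_g(G^T)\subseteq M_g(D)$. By lemma 4.1, the inclusion persists when $T$ is replaced by a minimal triangulation contained in it. This proves (ii).

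It follows that every minimal ADG model containing $M_g(G)$ has the stated form. Conversely, let $T$ be minimal and let $D$ be a cover with $M_g(D)\subseteq M_g(D^T)$. By (ii), $M_g(D^{T'})\subseteq M_g(D)\subseteq M_g(D^T)$ for some $T'$. Lemma 4.1 forces $T'=T$, so $M_g(D^T)$ is minimal. The same lemma gives injectivity.

*Example 4.1.* Let $G$ be the minimal complex $\alpha\to\gamma_1-\cdots-\gamma_k\leftarrow\beta$. Its only non-trivial closure graph is a cycle of length $k+2$. Hence the number of minimal ADG models containing $M_g(G)$ is the Catalan number $\binom{2k}{k}/(k+1)$. Each of them uses $k-1$ additional edges.

The theorem reduces optimization over all covers to separate problems on the closure graphs. For an undirected graph $\Gamma$, let $\mathrm{fill}(\Gamma)$ be the least number of edges whose addition makes $\Gamma$ chordal. Let $\mathrm{tw}(\Gamma)$ be its treewidth, which is one less than the least clique number of a chordal supergraph.

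**Corollary 4.1**
*Let $G$ have $m$ edges. Among all covers of $G$:*

(i) *the least number of edges is $m+\sum_\tau\mathrm{fill}(\Gamma_\tau)$;*

(ii) *the least value of $\max_\alpha|\mathrm{pa}_D(\alpha)|$ is $\max_\tau\mathrm{tw}(\Gamma_\tau)$;*

(iii) *if each $X_\alpha$ has $r_\alpha\ge2$ states, the least number of free parameters is*
$$\sum_\tau\ \min_{T_\tau}\ \sum_S\ \prod_{\alpha\in S}(r_\alpha-1),$$
*where $T_\tau$ ranges over the chordal supergraphs of $\Gamma_\tau$ on $\mathrm{cl}(\tau)$, and $S$ over the complete sets of $T_\tau$ that meet $\tau$.*

*Proof.* Let $\mathcal F(D)$ consist of the sets $\{\alpha\}\cup R$ with $R\subseteq\mathrm{pa}_D(\alpha)$. This family is the characteristic imset of Hemmecke *et al.* (2012). The three quantities to be minimized are, respectively,
$$|\{S\in\mathcal F(D):|S|=2\}|,\qquad \max_{S\in\mathcal F(D)}|S|-1,\qquad \sum_{S\in\mathcal F(D)}\prod_{\alpha\in S}(r_\alpha-1).$$

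If $M_g(D')\subseteq M_g(D)$, then $\mathcal F(D')\subseteq\mathcal F(D)$. To see this, take $S\in\mathcal F(D')$, let $\alpha$ be its last vertex in a topological order of $D$, and let $\beta\in S\setminus\{\alpha\}$. In $D'$, the vertices $\alpha$ and $\beta$ are adjacent or have a common child in $S$. So the other predecessors of $\alpha$ do not separate them in $D'$, nor, by (F1), in $D$. Thus $\beta\in\mathrm{pa}_D(\alpha)$.

By theorem 4.1, all three minima are therefore attained at graphs $D^T$. By (F4), $\mathcal F(D^T)$ is the disjoint union over $\tau$ of the families of complete sets of $T_\tau$ that meet $\tau$. This gives (i) and (iii).

For (ii), it remains to check that some largest clique of $T_\tau$ meets $\tau$. Let $\gamma$ be the first vertex of $\tau$ in the order of (F4), and let $\beta\in\mathrm{pa}(\tau)$. Take a shortest $T_\tau$-path from $\beta$ to $\gamma$ with interior in $\tau$. If it had interior vertices, the latest of them would have two earlier, hence adjacent, neighbours on the path, and the path could be shortened. So $\mathrm{pa}(\tau)\cup\{\gamma\}$ is complete, as required.

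*Remark 4.1.* If $G$ is equivalent to an ADG, that ADG is a cover with $m$ edges, so corollary 4.1(i) shows that every $\Gamma_\tau$ is chordal. This recovers the necessity part of prop. 4.2 of Andersson *et al.* (1997). Chordality is in fact forced by the weaker assumption that there is a *least* ADG model containing $M_g(G)$. Indeed, if a minimal triangulation of $\Gamma_\tau$ adds an edge, then the complete graph with that edge removed is chordal and contains a different minimal triangulation.

We now answer question 3.

**Theorem 4.2**
*Let $G$ be a chain graph.*

(i) *$M_l(G)$ is an ADG model if and only if every $\Gamma_\tau$ is chordal and $G$ has no loose line.*

(ii) *$M_p(G)$ is an ADG model if and only if every $\Gamma_\tau$ is chordal and $G$ satisfies* (a)–(d) *of proposition 3.2.*

*Proof.* Let $k\in\{l,p\}$, and suppose that $M_k(G)=M_g(H)$ for a chain graph $H$. By (F2), $M_g(G)$ and $M_g(H)$ have the same strictly positive discrete members, so they coincide by (F1). Hence
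$$M_k(G)=M_g(H)\iff M_k(G)=M_g(G)\ \text{ and }\ M_g(G)=M_g(H).$$
Now apply propositions 3.1 and 3.2, (F4) and remark 4.1.

Taking $H$ to be a UDG or a decomposable UDG in the last display extends props 4.1 and 4.3 of Andersson *et al.* (1997) in the same way.

## Appendix. Proofs of the results of section 3

***Proof of theorem 3.1.*** "If": Suppose that $C$ separates $A$ and $B$ and that no line is tied to $A$. We may replace $A$ by $A^*$ and $B$ by $W\setminus(A^*\cup C)$. Then $A,B,C$ partition $W$, and no edge of $(G_W)^m$ joins $A$ to $B$.

Let $W_0$ be the smallest anterior set containing all lines in $W$. The vertices of $W\setminus W_0$ are singleton components. List them as $\nu_1,\dots,\nu_k$ so that each $W_i=W_0\cup\{\nu_1,\dots,\nu_i\}$ is anterior. Write $A_i,B_i,C_i$ for the intersections of $A,B,C$ with $W_i$. We prove by induction that $A_i\perp B_i\mid C_i$ throughout $M_l(G)$.

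A vertex $\alpha\in A_0$ precedes no line in $W$. Hence it is itself an end of a line, and $W_0\subseteq\mathrm{nd}(\alpha)$. A neighbour or parent of $\alpha$ outside $C$ would lie in $A$ and would tie a line to $A$. Thus $\mathrm{bd}(\alpha)\subseteq C_0$, and the local property gives $\alpha\perp B_0\mid C_0\cup A'$ for every $A'\subseteq A_0\setminus\{\alpha\}$. Repeated use of (2.2) gives $A_0\perp B_0\mid C_0$.

The induction step is the familiar one for ADGs. The set $\mathrm{cl}(\nu_i)$ is complete in $(G_W)^m$, so it misses $A$ or $B$. The step is symmetric in these two sets, so suppose that it misses $B$. The local property gives $\nu_i\perp B_{i-1}\mid A_{i-1}\cup C_{i-1}$. With the induction hypothesis, this yields $A_{i-1}\cup\{\nu_i\}\perp B_{i-1}\mid C_{i-1}$. Since $\nu_i\in A\cup C$, we obtain $A_i\perp B_i\mid C_i$.

"Only if": Enlarge $G$ to a graph $\hat G$ by adding a vertex $\omega$ and one vertex for each line $e$. For each $e$, add the arrow $\omega\to e$, the arrows $\beta\to e$ for all $\beta<e$, and arrows from $e$ to its two ends. This is a chain graph: in a topological order of the components, put $\omega$ first and each $e$ just before the component of its ends.

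Let $Y$ have the distribution that (F1) provides for $\hat G$, and define
$$X_\alpha=\bigl(Y_\alpha,(Y_e)_{e\ni\alpha}\bigr),\qquad\alpha\in V.$$
For $S\subseteq V$, let $S^+$ consist of $S$ and the lines that meet $S$. Then $X_S$ and $Y_{S^+}$ determine each other.

The future of $\alpha\in V$ in $\hat G$ is $\phi(\alpha)^+$. Therefore
$$\mathrm{bd}_{\hat G}(\alpha)\subseteq\mathrm{bd}(\alpha)^+\subseteq(\mathrm{nd}(\alpha)\setminus\{\alpha\})^+\subseteq\mathrm{nd}_{\hat G}(\alpha)\setminus\{\alpha\}.$$
The local property of $Y$ now gives $Y_\alpha\perp X_{I(\alpha)}\mid X_{\mathrm{bd}(\alpha)}$. The other coordinates of $X_\alpha$ are functions of $X_{\mathrm{bd}(\alpha)}$, so the law of $X$ belongs to $M_l(G)$.

Suppose that $C$ does not locally separate $A$ and $B$. The $\hat G$-anterior set generated by $A\cup B\cup C^+$ contains $W^+$, and its moral graph contains $(G_W)^m$. If $A^*$ meets $B^*$, this moral graph has a path from $A$ to $B$ avoiding $C^+$.

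Otherwise some line $e$ is tied to $A$. If $e\subseteq A^*$, then $e\notin C^+$, and the vertex $e$ links $A^*$ to $\omega$. If some $\alpha\in A^*$ precedes $e$, then $\alpha$ and $\omega$ are joined as parents of $e$. In both cases $A$ is connected to $\omega$ outside $C^+$, and the same holds for $B$.

Hence $Y_A\perp Y_B\mid Y_{C^+}$ fails, and so does $X_A\perp X_B\mid X_C$. Since $X$ does not depend on $A,B,C$, the theorem is proved.

**Lemma A.1**
*Suppose that $C$ separates $A$ and $B$, but not locally. After exchanging $A$ and $B$ if necessary, one of the following holds:*

(1) *a line $e\subseteq A^*$ has a partner $Z\subseteq B^*$, where either $Z$ is a single vertex, or $Z$ is a line in the component of $e$ and no vertex of $A^*\cup B^*$ precedes $e$;*

(2) *a line $e\subseteq W$ is preceded by vertices $\alpha\in A^*$ and $\beta\in B^*$, and $\beta$ is not adjacent to the component of $e$;*

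(3) *there are lines $e,f\subseteq W$ in different components, neither preceding the other, with $e$ tied only to $A$ and $f$ tied only to $B$.*

*In every case $e$ is loose.*

*Proof.* Suppose first that some line $e$ is tied to both sets. If $e$ lies in $A^*$ or in $B^*$, then (1) holds with $Z$ a single vertex. Otherwise $e$ is preceded by some $\alpha\in A^*$ and some $\beta\in B^*$. These vertices are not joined in $(G_W)^m$, so they are not both parents of the component of $e$. This gives (2).

If no line is tied to both sets, take $e$ tied to $A$ and $f$ tied to $B$. The relation $e<f$ would tie $f$ to $A$, and $f<e$ would tie $e$ to $B$. If $e$ and $f$ lie in different components, then (3) holds. No edge joins these components, so $f$ is a partner of $e$. If they lie in the same component, no vertex of $A^*\cup B^*$ can precede them. Then $e\subseteq A^*$ and $f\subseteq B^*$, which gives (1).

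***Proof of proposition 3.1.*** If no line is loose, lemma A.1 shows that every separation is local, and theorem 3.1 applies. Conversely, let $e$ have a partner $Z$. The set $S=e\cup Z$ is rooted, so $P_S\in M_l(G)$. The component of $e$ is terminal in $G_{\mathrm{an}(S)}$, so $\mathrm{bd}(e)$ separates $e$ from $Z$. The distribution $P_S$ violates the corresponding independence.

In the next two lemmas, $G$ and $H$ satisfy condition (ii) of theorem 3.2. This condition is symmetric, so the lemmas also hold with $G$ and $H$ exchanged.

**Lemma A.2**
*Let $e$ be a line of $G$ with a partner $Z$.*

(a) *In $H$, too, $e$ is a line with partner $Z$.*

(b) *If $\gamma<_He$ but not $\gamma<_Ge$, then $\gamma$ is adjacent to $Z$, and in $G$ it is a neighbour of an end of $e$.*

*Proof.* (a) The set $S=e\cup Z$ is rooted in $G$, and hence in $H$. If $Z=\{\beta\}$, then $\beta$ is a source of $S$ in $H$, so it precedes both ends of $e$ in $H$. The edge $e$ is a line of $H$, since the tail of an arrow would be a second source.

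Now let $Z$ be a line. Suppose that one of $e,Z$ is an arrow in $H$. Its tail is then the only source of $S$ in $H$, so the other edge is a line of $H$ with this tail as a partner. By the case just proved, the same holds in $G$. This contradicts the fact that neither of $e,Z$ precedes the other in $G$. So both are lines of $H$. If one preceded the other in $H$, each of its ends would be a partner of the other, giving the same contradiction.

(b) The vertex $\gamma$ is adjacent to some $\alpha\in e$, for otherwise it would be a partner of $e$ in $H$ and hence in $G$. The edge is $\gamma\to\alpha$ in $H$, and it is $\alpha-\gamma$ or $\alpha\to\gamma$ in $G$. Thus $S=e\cup Z\cup\{\gamma\}$ is rooted in $G$. Since $|S|\le5$, it is rooted in $H$.

Suppose that $\gamma$ is not adjacent to $Z$. Then $\gamma$ is a source of $S$ in $H$. If $Z$ is a single vertex, it is a second source, which is impossible. If $Z$ is a line, then $\gamma$ is a partner of $Z$ in $H$, and hence in $G$. This gives $e\le_G\gamma<_GZ$, which is also impossible. So $\gamma$ is adjacent to some $\beta\in Z$.

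Finally, suppose that $\alpha\to\gamma$ in $G$. We cannot have $\beta\to\gamma$ in $G$, since this would give a minimal complex absent from $H$. Hence $e<_G\gamma\le_G\beta$, contrary to the definition of a partner.

**Lemma A.3**
*Let $N$ be anterior in $H$, and let $W=\mathrm{an}_G(N)$. Let $e\subseteq W$ be a loose line with $e\not\subseteq N$, and let $\tau$ be its component in $G$. Then, in $G$, there is a connected set $K$ with $e\subseteq K\subseteq\tau\setminus N$ such that:*

(a) *$K$ has no child in $W$;*

(b) *the set $U$ of neighbours of $K$ outside $K$ is a non-empty subset of $N$;*

(c) *every vertex of $U$ is adjacent to $e$ and to every partner of $e$.*

*Proof.* Since $e$ is a line of $H$, it is disjoint from $N$. Let $K$ be the set of vertices reachable from $e$ by $G$-paths within $W\setminus N$, including the ends of $e$. Let $U$ be the set of vertices of $N$ that are children or neighbours of $K$ in $G$. Every vertex of $K$ has a $G$-path to $N$, and the first vertex of this path in $N$ belongs to $U$. In particular, $U\ne\emptyset$.

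Fix $\gamma\in U$. Take a shortest $G$-path $\gamma_0,\dots,\gamma_k=\gamma$ with $\gamma_0\in e$ and $\gamma_0,\dots,\gamma_{k-1}\in K$. It has no chord, because a backward arrow would create a directed cycle and any other chord would shorten it. Since $N$ is anterior in $H$, we have $\gamma_{k-1}\leftarrow\gamma_k$ in $H$.

Suppose that $\gamma_i\to\gamma_{i+1}$ in $H$ for some $i$. Take the largest such $i$, and the least $j>i$ with $\gamma_j\leftarrow\gamma_{j+1}$ in $H$. Then $\gamma_i\to\gamma_{i+1}-\cdots-\gamma_j\leftarrow\gamma_{j+1}$ is a minimal complex of $H$ but not of $G$. So no such $i$ exists, and $\gamma<_He$.

Since $e\le_G\gamma$, lemma A.2(b) shows that $\gamma\in\tau$ and that $\gamma$ is adjacent to $e$ and to every partner of $e$. Each $\kappa\in K$ satisfies $e\le_G\kappa\le_G\gamma$ for some $\gamma\in U$, so $K\subseteq\tau$ and $K$ is connected. Every child or neighbour of $K$ in $W$ lies in $K\cup U\subseteq\tau$. The remaining assertions follow.

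***Proof of theorem 3.2,*** (ii) ⇒ (i). By symmetry, it is enough to prove that $M_l(G)\subseteq M_l(H)$. Fix $\nu\in V$ and put
$$A=\{\nu\},\quad B=I_H(\nu),\quad C=\mathrm{bd}_H(\nu),\quad N=A\cup B\cup C=\mathrm{nd}_H(\nu).$$
The set $C$ separates $A$ and $B$ in $H$, and hence in $G$ by (F1) and (F3). By theorem 3.1, it suffices to show that this separation is local in $G$.

Suppose that it is not. Form $W,A^*,B^*$ in $G$, and note that $A^*\cap N=A$ and $B^*\cap N=B$. We shall deduce the following statement.

(†) For each $R\in\{A,B\}$, some line of $H$ within $N$ either lies in $R$ or is preceded in $H$ by a vertex of $R$.

This is impossible for $R=\{\nu\}$, because $\nu$ precedes no vertex of $N$ in $H$. The derivation of (†) is symmetric in $A$ and $B$, so we may assume one of the three cases of lemma A.1. Let $\tau$ be the component of $e$ in $G$.

*Case 1.* Suppose that $e\not\subseteq N$, and take $K$ and $U$ from lemma A.3. Then $K\subseteq A^*$. Each vertex of $U$ is adjacent to both $e\subseteq A^*$ and $Z\subseteq B^*$, so $U\subseteq C$.

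No parent of $\tau$ lies in $A^*$. If $Z$ is a line, this is part of (1). If $Z=\{\beta\}$, then $\beta$ is adjacent to $U\subseteq\tau$. So $\beta$ is a parent of $\tau$, and it is joined in $(G_W)^m$ to all the other parents.

It follows that all parents of $K$ lie in $C$. Since $K$ has no child in $W$, it is a whole connected component of $(G_W)^m-C$. This is impossible, because $K$ lies in $A^*$ and misses $A$.

Hence $e\subseteq A^*\cap N=A$. If $Z$ is a line, the same argument gives $Z\subseteq B$. If $Z=\{\beta\}$, then $\beta<_He$ by lemma A.2(a), so $\beta\in B^*\cap N=B$. Loose lines of $G$ are lines of $H$, so (†) holds.

*Case 2.* The partner $\beta$ of $e$ is not adjacent to $\tau$, so $e\subseteq N$ by lemma A.3. Lemma A.2(a) gives $\beta<_He$. Since $\alpha$ is not adjacent to $\beta$, lemma A.2(b) with $G$ and $H$ exchanged gives $\alpha<_He$. Thus $\alpha\in A$ and $\beta\in B$, and (†) holds.

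*Case 3.* The lines $e$ and $f$ are partners, and no edge joins their components. By lemma A.3, both lie in $N$. If $e\subseteq A^*$, then $e\subseteq A$. Otherwise $\alpha<_Ge$ for some $\alpha\in A^*$. This vertex is not adjacent to $f$, since $\alpha<_Gf$ would tie $f$ to $A$, while $f\le_G\alpha$ would give $f<_Ge$. As in case 2, it follows that $\alpha<_He$ and $\alpha\in A$. The same reasoning applies to $f$ and $B$, so (†) holds. This completes the proof of theorem 3.2.

***Proof of proposition 3.2.*** "Only if": Condition (a) follows from (F2) and proposition 3.1. If any of (b)–(d) fails, we exhibit a member of $M_p(G)\setminus M_l(G)$. Observe that $P_S\in M_p(G)$ unless, for some $\sigma\in S$, the set $\mathrm{nd}(\sigma)\cap S$ consists of two non-adjacent vertices.

If (b) fails, choose $\alpha'\in\phi(\alpha)\setminus\phi(\beta)$ and $\beta'\in\phi(\beta)\setminus\phi(\alpha)$. No vertex of $\{\alpha,\alpha'\}$ is comparable under $\le$ with a vertex of $\{\beta,\beta'\}$. For $S=\{\alpha,\alpha',\beta,\beta'\}$ we therefore have $P_S\in M_p(G)$, although $S$ has two sources.

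Next, take distinct $\beta,\gamma\in I(\alpha)$. The set $S=\{\alpha,\beta,\gamma\}$ is not rooted. By the observation above, $P_S\in M_p(G)$ in each of the following situations:

- $\beta,\gamma\in I^0(\alpha)$ and neither precedes the other;
- $\beta\in I^-(\alpha)$, $\gamma\in I^0(\alpha)$ and $\beta<\gamma$;
- $\beta\in I^-(\alpha)$ and $\beta$ is adjacent to $\gamma$ in $G$.

The only remaining way for (c) or (d) to fail is that $\beta\in I^-(\alpha)$ and $\gamma\in I(\alpha)$ are non-adjacent parents of a component $\tau\subseteq\mathrm{nd}(\alpha)$. If they have a common child in $\tau$, let $Q$ consist of that child. Otherwise let $Q$ be any line in $\tau$. By (a), one end of this line is then a child of $\beta$ and the other is a child of $\gamma$. In both cases $\alpha\notin Q$.

Let $\xi$ and $\eta$ be independent fair bits. Put $X_\alpha=X_\beta=\xi$, $X_\gamma=\eta$, and $X_\delta=\xi+\eta \pmod 2$ for $\delta\in Q$. Let all other variables be constant. We check the pairwise statements between non-constant variables.

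- For $\{\alpha,\beta\}$, the conditioning set contains $\gamma$ and $Q$, and so determines $\xi$.
- For any other pair containing $\alpha$, the conditioning set contains $\beta$, because $\beta<\alpha$.
- For $\{\beta,\gamma\}$, the conditioning set misses $Q$, and so reveals at most $\xi$.
- A non-adjacent pair $\{\beta,\delta\}$ or $\{\gamma,\delta\}$ with $\delta\in Q$ occurs only when $Q$ is a line. The conditioning set then contains the other end of $Q$.

Thus all pairwise statements hold, whereas $\alpha\perp\beta\mid\mathrm{bd}(\alpha)$ fails.

"If": Conditions (a)–(d) pass to subgraphs induced by anterior sets, so we use induction on $|V|$, the case $|V|\le1$ being trivial. Let $P\in M_p(G)$. By proposition 3.1, it suffices to prove the local property. We first record an observation.

(∗) Let $\{\alpha\}$ be a terminal component. Suppose that the marginal of $P$ on $V\setminus\{\alpha\}$ is globally Markov, and that no two vertices of $I(\alpha)$ are adjacent in $G^m$. Then the local statement at $\alpha$ holds.

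Indeed, each $\beta\in I(\alpha)$ satisfies $\beta\perp I(\alpha)\setminus\{\beta\}\mid\mathrm{bd}(\alpha)$. With the pairwise statement for $\alpha$ and $\beta$, this gives $\beta\perp\{\alpha\}\cup(I(\alpha)\setminus\{\beta\})\mid\mathrm{bd}(\alpha)$. Repeated use of (2.2) then gives $\alpha\perp I(\alpha)\mid\mathrm{bd}(\alpha)$.

*Case 1: $G$ has just one terminal component $\tau$.* Every vertex outside $\tau$ precedes $\tau$. Its pairwise and local statements are therefore the same in $G$ as in $G_{V\setminus\tau}$. By induction, the marginal on $V\setminus\tau$ is globally Markov, and the local statements outside $\tau$ hold.

If $\tau=\{\alpha\}$, then $I(\alpha)=I^-(\alpha)$, and (d) allows us to apply (∗). If $|\tau|\ge2$, then (a) gives $V\setminus\tau=\mathrm{pa}(\tau)$. For $\alpha\in\tau$, conditions (c) and (d) now force $|I(\alpha)|\le1$. So the local statement at $\alpha$ is trivial or is a pairwise statement.

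*Case 2: $G$ has several terminal components.* Each of them is a singleton, since by (c) the set $I^0$ of a vertex in one of them cannot contain a line of another. By (c) again, there are exactly two, say $\{\alpha\}$ and $\{\gamma\}$. Every other vertex precedes at least one of them. By (b), we may assume that all the other vertices precede $\alpha$.

Since $\alpha\in I^0(\gamma)$, condition (d) gives $I^-(\gamma)=\emptyset$. By (c), we can write $I(\gamma)=\{\sigma_1<\cdots<\sigma_k\}$. No $\sigma_i$ precedes a vertex of $\mathrm{cl}(\gamma)$, so $\phi(\sigma_i)=\{\sigma_{i+1},\dots,\sigma_k\}$. The pairwise statements therefore include
$$\sigma_i\perp\gamma\mid\mathrm{bd}(\gamma)\cup\{\sigma_1,\dots,\sigma_{i-1}\},\qquad i=1,\dots,k.$$
By (2.2), these give the local statement at $\gamma$.

That statement implies the pairwise statements at $\gamma$ in $G_{V\setminus\{\alpha\}}$. At the other vertices of this subgraph, the pairwise and local statements are the same as in $G$. By induction, the marginal on $V\setminus\{\alpha\}$ is globally Markov, so the local statements of $G$ hold at all vertices other than $\alpha$. Finally, $I(\alpha)=I^-(\alpha)\cup\{\gamma\}$, so (d) and (∗) give the local statement at $\alpha$. This completes the proof.
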